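# One nonexpansive operator for all stages of tame hierarchical convex optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—*Hierarchical convex optimization* minimizes convex criteria one after another, each over the solution set of the preceding stage. Existing fixed point methods encode the first stage in a nonexpansive operator and usually reach the later stages through vanishing weights.**

**In this paper, we construct an inversion-free nonexpansive operator whose fixed point set projects exactly onto the solution set of the *last* stage, for any number of stages with tame (o-minimal) criteria in finite dimensions. A constant-step iteration then converges to a solution whenever one exists, without any qualification condition, smoothness, strong convexity or boundedness. The operator is a finite formula for semidefinite representable criteria and a geometrically convergent series of projections for other tame criteria. It uses a dimension-dependent number of auxiliary stages in general, and none for Lasso, SVM and total variation criteria. For polyhedral criteria the convergence is linear. We also determine exactly which finite-dimensional cones admit such a characterization, continuous in the data, and exactly when finitely many black-box projections onto the cone suffice.**

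## I. INTRODUCTION

Proximal splitting describes the solution set of a convex problem by the fixed points of a nonexpansive operator built from simple operations [1]. Such a description provides convergent constant-step iterations and a residual that vanishes only at solutions. It also allows a further criterion to be optimized over all solutions, by the hybrid steepest descent method [2], [3]. Yamagishi and Yamada [4], [5] made this method free of inversions by proving that a linearized augmented Lagrangian operator is nonexpansive for the standard inner product. They applied the hierarchical approach to the SVM and the Lasso in [6].

In this line of work, only the first stage has a fixed point description. The second stage enters through vanishing weights, as it does in [7], [8]. If its criterion is not strongly convex, convergence of the iterates is known under growth or summability conditions that tie the weights to the problem [9]. Results for three or more conflicting stages rely on conditions of the same kind [7], [10]. Constant steps are available for special first stages [11], [12], or when exact penalty weights are known [13], [14].

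This leaves a basic question. *Can the solution set of the whole hierarchy be described by one inversion-free nonexpansive operator, written down from the data without solving any stage?* There are two obstacles. The optimality conditions of a later stage multiply unknown Lagrange multipliers by unknown optimal values of earlier stages, so they are not jointly convex. Moreover, these multipliers need not exist, even for minimizing $x^2$ and then $x$ on $\mathbb R$.

In this paper, we answer the question for problems in conic form.

1. We remove the products by using scaled copies of the primal variable. In any Hilbert space, this gives an exact operator whenever the stages have Lagrange multipliers (Theorem 1). All optimal values are then approached at the rate $O(1/k)$, with no knowledge of the multipliers (Theorem 3).
2. In finite dimensions, we remove the multiplier assumption for all tame criteria (Theorem 2).
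3. We show that a finite-dimensional cone admits nonexpansive characterizations of its hierarchies, continuous in the data, if and only if its lexicographic dual cones are $\sigma$-compact. In that case the proposed operator is one of them (Theorem 4).
4. We show that a scheme using finitely many black-box projections, and having no false fixed points, cannot go beyond item 1 (Theorem 5).

**Notation:** All spaces are real Hilbert spaces, and products carry the standard inner product. $P_C$ is the projection onto a closed convex set $C$, and $d_C$ is the distance to $C$. The dual of a closed convex cone $K$ is $K^*:=\{s\mid\langle s,z\rangle\ge0\ (\forall z\in K)\}$. Moreau's decomposition gives $P_{K^*}(s)=s+P_K(-s)$ and

$$d_{K^*}(s)=\|P_K(-s)\|=\max\{-\langle s,z\rangle\mid z\in K,\ \|z\|\le1\}.\tag{1}$$

$\mathbb S^n_+$ is the cone of positive semidefinite $n\times n$ matrices. A set is *$\sigma$-compact* if it is a countable union of compact sets. Sets and functions are *tame* if they are definable in one o-minimal expansion of the real field. This covers all semialgebraic functions, as well as the logistic loss and the entropy [15], [16].

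Standard facts and all proofs are given in the Appendix.

## II. Hierarchical Problems in Conic Form

Let $\varphi_j=g_j\circ A_j$ $(j=1,\dots,m)$ be criteria on $\mathcal X$, where $g_j$ is proper, lower semicontinuous and convex, and $A_j$ is bounded and linear. Sums such as $f+g\circ A$ take this form in a product space. The problem is to find a point in $\mathcal S_m$, where

$$\mathcal S_0:=\bigcap_{j}\operatorname{dom}\varphi_j,\qquad \mathcal S_j:=\operatorname*{argmin}_{x\in\mathcal S_{j-1}}\varphi_j(x).\tag{2}$$

We work with the conic form

$$Z_0:=\{z\in K\mid Mz=b\},\qquad Z_j:=\operatorname*{argmin}_{z\in Z_{j-1}}\langle c_j,z\rangle,\tag{3}$$

where $K\subset\mathcal Z$ is a closed convex cone and $M\colon\mathcal Z\to\mathcal Y$ is bounded and linear. Put $\mu_j:=\inf_{z\in Z_{j-1}}\langle c_j,z\rangle$. In each of the following translations, $\mathcal S_m$ is the set of $x$-components of $Z_m$, and the operators $A_j$ occur only in $M$.

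**(Epigraph form)** Let $K_g$ be the closed conical hull of $\operatorname{epi}g\times\{1\}$. Take $z=(x,(u_j,r_j,t_j)_j)\in\mathcal X\times\prod_jK_{g_j}$, the equations $u_j=A_jx$ and $t_j=1$, and the costs $\langle c_j,z\rangle=r_j$. The cone is polyhedral, semialgebraic or tame if the $g_j$ are.

**(Semidefinite form)** Suppose each $\operatorname{epi}g_j$ is a projection of the solution set of a linear matrix inequality, as for the nuclear norm. Then $K$ can be taken to be a product of a Euclidean space and cones $\mathbb S^n_+$.

**(Lasso-type form)** Suppose $\dim\mathcal X<\infty$ and each $\varphi_j$ is a finite sum of terms of three kinds, which we translate as follows.

- A proper polyhedral function, possibly including constraints, is written with free and nonnegative variables.
- A term $h(a(x))$, with $h\colon\mathbb R\to\mathbb R$ convex and $a$ affine, gets a block $(u,r,t)\in K_h$, the equations $u=a(x)$, $t=1$, and the cost $r$.
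- A Euclidean norm $\|(a_1(x),\dots,a_N(x))\|$, with affine $a_i$, gets blocks $\left(\begin{smallmatrix}t_i&u_i\\u_i&r_i\end{smallmatrix}\right)\in\mathbb S^2_+$, the equations $u_i=a_i(x)$, $t_1=\dots=t_N$, and the cost $\frac12(t_1+\sum_ir_i)$.

For $h(u)=u^2$ we identify $K_h$ with $\mathbb S^2_+$. Thus Lasso, group Lasso, SVM and total variation criteria have a Lasso-type form that is also a semidefinite form.

We use the following operator.

**Fact 1.** *([4], [5]) Let $\Pi$ be firmly nonexpansive, and let $\mathcal A$ be linear with $\|\mathcal A\|\le1$. Then $\mathcal T\colon(\boldsymbol w,\nu)\mapsto(\boldsymbol w^+,\nu^+)$, given by*

$$\boldsymbol w^+=\Pi(\boldsymbol w-\mathcal A^*\mathcal A\boldsymbol w+\mathcal A^*\nu),\qquad \nu^+=\nu-\mathcal A\boldsymbol w^+,\tag{4}$$

*is nonexpansive.*

In [4], $\Pi$ is a proximity operator. We include a proof that uses only firm nonexpansivity.

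## III. Proposed Method

A vector in $\mathbb R^m$ is *lexicographically nonnegative* if it is zero or its first nonzero entry is positive. Define the lexicographic dual cone

$$\Lambda_m(K):=\{s\in\mathcal Z^m\mid(\langle s_l,z\rangle)_{l=1}^m\text{ is lexicographically nonnegative for all }z\in K\}.$$

This is the facial reduction cone of [17]. It is convex but in general not closed, so we cannot project onto it. We reach it from an auxiliary space $\mathcal V$.

A *module* is a pair $(R,Q)$, with $R\colon\mathcal V\to\mathcal V$ firmly nonexpansive and $Q\colon\mathcal V\to\mathcal Z^m$ bounded and linear, such that

- (M1) $Q(\operatorname{Fix}R)\subset\Lambda_m(K)$;
- (M2) if $\xi=R(\xi+Q^*\eta)$ for some $\eta$, then $\xi\in\operatorname{Fix}R$.

Condition (M2) is automatic when $R$ is a projection.

Our unknown is $\boldsymbol w=((\sigma_i,z_i)_{i=0}^{m-1},(y_l)_{l=1}^m,\xi)$, with $\sigma_i\in\mathbb R$, $z_i\in\mathcal Z$, $y_l\in\mathcal Y$ and $\xi\in\mathcal V$. Write $s:=Q\xi$. We impose the *linear* equations

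$$\begin{aligned}
Mz_i-\sigma_ib&=0&&(0\le i<m),\\
s_l+M^*y_l-\sum_{j=1}^l\sigma_{l-j}c_j&=0&&(1\le l\le m),\\
\sum_{j=1}^l\langle c_j,z_{l-j}\rangle-\langle b,y_l\rangle&=0&&(1\le l\le m),
\end{aligned}\tag{5}$$

and the convex constraints

$$\sigma\in\Sigma:=\{1\}\times[1,\infty)^{m-1},\qquad z_i\in K,\qquad \xi\in\operatorname{Fix}R.\tag{6}$$

The $\sigma_i$ act as unknown penalty weights. The linear term $\langle c_j,z_{l-j}\rangle$ replaces the product $\sigma_{l-j}\mu_j$. The shift of indices lets each copy $z_i$ serve several stages, so $m$ copies suffice.

Let $\mathcal A\boldsymbol w$ be the vector of left-hand sides of (5), divided by $1+\|M\|+\|Q\|+\|b\|+\sum_j\|c_j\|$ or by any larger number. The triangle inequality gives $\|\mathcal A\|\le1$. Let $\Pi$ apply $P_\Sigma$ to $\sigma$, $P_K$ to each $z_i$, the identity to each $y_l$, and $R$ to $\xi$. **The proposed operator is $\mathcal T$ in (4) with this $\mathcal A$ and $\Pi$.** The solution is read off by the linear map $\Xi(\boldsymbol w,\nu):=z_0$.

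We use three modules.

**(Basic module)** Take $\mathcal V=\mathcal Z^m$, $Q=I$, and let $R$ be the projection onto $(K^*)^m$.

**(Semidefinite module)** For $K=\mathbb S^n_+$, let $\xi$ consist of $m$ symmetric matrices $\left(\begin{smallmatrix}U_l&W_l\\W_l^\top&V_l\end{smallmatrix}\right)$ of order $2n$. Let $R$ project each of them onto $\mathbb S^{2n}_+$, and put

$$(Q\xi)_l:=U_l+W_{l-1}+W_{l-1}^\top,\qquad W_0:=0.$$

For a product of cones, do this in each factor. In a Euclidean factor, put $Q=0$. This block structure is due to Ramana [18].

**(Series module)** Take positive weights $\omega_l(t)$, $t=1,2,\dots$, with $\omega_m(t)\to\infty$ and $\omega_l(t)/\omega_{l-1}(t)\to0$ for $2\le l\le m$. Let $\mathcal V=\mathcal Z^m\times\mathbb R$, $Q(s,\beta):=s$, and

$$R:=\sum_{t\ge1}2^{-t}P_{E_t},\qquad E_t:=\Big\{(s,\beta)\ \Big|\ d_{K^*}\Big(\sum_l\omega_l(t)s_l\Big)\le\beta\Big\}.$$

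Each $P_{E_t}$ costs one evaluation of $P_K$; see (12).

**Theorem 1.** *Let $\mathcal Z$ and $\mathcal Y$ be Hilbert spaces.*

*(a) For every module, $\mathcal T$ is nonexpansive. If $\operatorname{Fix}\mathcal T\ne\varnothing$, then*

$$\Xi(\operatorname{Fix}\mathcal T)=Z_m.\tag{7}$$

*(b) For the basic module, $\operatorname{Fix}\mathcal T\neq\varnothing$ if and only if $Z_m\ne\varnothing$ and each stage $l$ has Lagrange multipliers, that is, $\tau_{lj}\ge0$ and $y_l\in\mathcal Y$ with*

$$c_l+\sum_{j<l}\tau_{lj}c_j-M^*y_l\in K^*,\qquad\langle b,y_l\rangle=\mu_l+\sum_{j<l}\tau_{lj}\mu_j.\tag{8}$$

*In particular, (7) holds with the basic module whenever the spaces are finite dimensional and $K$ is polyhedral.*

To dispense with (8), we insert *dummy stages*, whose cost vector is $0$. They do not change the final solution set, which we still denote by $Z_m$. Let $d(K)\le\dim\mathcal Z$ be the largest number of strict inclusions in a chain of nonempty faces of $K$.

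**Theorem 2.** *Let the spaces be finite dimensional. Insert $d(K)$ dummy stages before each stage, and build $\mathcal T$ for the resulting $m'=m(d(K)+1)$ stages. Then (7) holds for all $M,b,c_1,\dots,c_m$ in each of the following cases.*

*(a) $K$ is a product of a Euclidean space and semidefinite cones, and the semidefinite module is used.*

*(b) $K$ is semialgebraic, and the series module is used with $\omega_l(t)=\exp(t^{m'+1-l})$.*

*(c) $\Lambda_{m'}(K)$ is $\sigma$-compact, and the series module is used with suitable weights depending only on $K$ and $m'$. This includes every tame $K$.*

*For problems in Lasso-type form, (a)–(c) hold without dummy stages, that is, with $m'=m$.*

**Remark 1:** *One evaluation of $\mathcal T$ for $m$ stages uses $6m$ products with $M$ or $M^*$ and $O(m^2)$ vector operations, besides $\Pi$. No operator involving $M$ is inverted. For Lasso, group Lasso, SVM and total variation criteria, $\Pi$ needs only eigenvalue decompositions of order at most four.*

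**Remark 2:** *In general $m'$ grows with the dimension, and the weights of the series module grow very fast. We do not claim that this general case is numerically efficient. The elementary operation is a projection onto a cone, in place of the proximity operators of [4].*

Standard iterations now solve the whole hierarchy.

**Theorem 3.** *Suppose $\operatorname{Fix}\mathcal T\ne\varnothing$, and let $\boldsymbol v_0$ be arbitrary. (In the cases of Theorem 2, this assumption just says $Z_m\neq\varnothing$.)*

*(a) For*

$$\boldsymbol v_{k+1}=\tfrac12(\boldsymbol v_k+\mathcal T\boldsymbol v_k),\tag{9}$$

*the sequence $\Xi\boldsymbol v_k$ converges weakly to a point of $Z_m$. In finite dimensions, with polyhedral $K$ and the basic module, it converges R-linearly. With the series module, convergence persists if step $k$ replaces $P_{E_t}$ by $I$ for all $t>2\log_2(k+2)$.*

*(b) For the hybrid steepest descent iteration*

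$$\boldsymbol v_{k+1}=\mathcal T\boldsymbol v_k-\tfrac1{k+2}(\mathcal T\boldsymbol v_k-\boldsymbol v_0),\tag{10}$$

*the points $\hat z_k:=\Xi\mathcal T\boldsymbol v_k\in K$ converge strongly to a point of $Z_m$. Moreover, $\|M\hat z_k-b\|=O(1/k)$, and for every stage $j$,*

$$|\langle c_j,\hat z_k\rangle-\mu_j|=\begin{cases}O(1/k)&\text{with the basic module},\\O(k^{-2^{1-j}})&\text{with the semidefinite module}.\end{cases}$$

*Here $j$ also counts dummy stages, and the constants depend on the problem and on $\boldsymbol v_0$.*

## IV. Discussions

We first compare the construction with earlier methods. We then show that its hypotheses are necessary.

### A. Vanishing weights and exact penalties

Iteration (9) has no schedule to match to the geometry of the problem, in contrast with [7], [9], [10]. All criteria may be nonsmooth, and the solution set may be unbounded. For two stages with additional structure, the accelerated method of [9] has better exponents than Theorem 3(b). Our constants depend on the instance, which is consistent with the lower bounds on two-sided accuracy in [19].

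Condition (8) is the multi-stage form of exact regularization [13], [14]. An exact penalty method must be supplied with sufficiently large weights. In (5)–(6), the weights are unknowns of a convex system.

### B. Duality-based reformulations

Replacing one linear program by its primal-dual optimality conditions is classical. Repeating this stage by stage doubles the system each time. For hierarchical least squares, Pfeiffer [20] collects such conditions in one program. It is convex for equality constraints, but inequality constraints make it nonconvex beyond two levels.

Lemma 1 below is facial reduction [21], [17], applied stage by stage. Lemma 2 adapts the argument behind Ramana's dual [18], [22]. Applying that dual recursively would also give a semidefinite description of $Z_m$, but would multiply its size at each stage. That weighted sums of a facial reduction sequence approach $K^*$ is known from work on weak infeasibility [17], [23].

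To our knowledge, the system (5)–(6), the series module with one weight sequence for all data, and the following converse results are new.

### C. Which cones admit a fixed point characterization

**Theorem 4.** *For a closed convex cone $K$ in a finite-dimensional space, the following are equivalent.*

*(i) $\Lambda_m(K)$ is $\sigma$-compact for every $m$.*

*(ii) For every $m$, there are weights for which the proposed operator, with the series module and the dummy stages of Theorem 2, satisfies (7) for all finite-dimensional data.*

*(iii) For all $m,M,b$ with $Z_0$ nonempty and compact, there are a Hilbert space $\mathcal H$, a bounded linear map $L\colon\mathcal H\to\mathcal Z$, and nonexpansive operators $T_c$ on $\mathcal H$, indexed by $c\in\mathcal Z^m$, such that $c\mapsto T_cv$ is continuous for each $v$ and $L(\operatorname{Fix}T_c)=Z_m(c)$.*

Some hypothesis on the criteria is needed even for two stages in one variable.

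**Example 1:** Let $\kappa$ be the Cantor function. For $\theta\in[0,1]$, minimize first $\int_0^x\kappa(t)\,dt-\theta x$ and then $x^2$ over $x\in[0,1]$. The solution is $\min\kappa^{-1}(\theta)$. No family of nonexpansive operators, continuous in $\theta$, describes these solutions as in (iii).

### D. What finitely many operations can achieve

Fix finite-dimensional $\mathcal Z$ and $\mathcal Y$. A *scheme* assigns to each instance of (3) an operator $T$ on a fixed set and a map $L$ from that set to $\mathcal Z$. Both are evaluated by a deterministic procedure, and no continuity is required. The scheme is *reliable* if $L(\operatorname{Fix}T)\subset Z_m$ for every instance.

**Theorem 5.** *(a) Suppose a reliable scheme accesses $K$ only through finitely many calls to $P_K$ per evaluation. On every instance where it has a fixed point, the proposed operator with the basic module has one too.*

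*(b) Suppose a reliable scheme accesses $M$ only through products with $M$ and $M^*$. Let $K=\mathcal Z=\mathcal Y$, $M=I$, $b=0$, and let $c_1,\dots,c_m$ be linearly independent. Then its evaluation at any fixed point uses at least $m$ products.*

Condition (8) fails for the hierarchy "$x^2$, then $x$", because $0$ minimizes no function $\tau x^2+x$. By (a), covering this problem requires infinitely many projections or further knowledge of $K$. These are the two routes taken in Theorem 2. By (b), the count in Remark 1 is optimal in the worst case up to a factor of six when no dummy stage is used.

## Appendix

### A. Selected facts

**Fact 2.** *Let $\mathcal T$ be any nonexpansive operator with a fixed point $\boldsymbol v_\star$. Iteration (9) converges weakly to a fixed point, also in the presence of summable errors [1, Chapter 5]. Iteration (10) converges strongly to a fixed point [24], and it satisfies $\|\boldsymbol v_k-\mathcal T\boldsymbol v_k\|\le2\|\boldsymbol v_0-\boldsymbol v_\star\|/(k+1)$ [25].*

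**Fact 3.** *([26]) Let $T$ be piecewise affine on a Euclidean space, with $\operatorname{Fix}T\neq\varnothing$. There is a constant $C$ with $d_{\operatorname{Fix}T}(v)\le C\|v-Tv\|$ whenever $\|v-Tv\|$ is small enough.*

**Fact 4.** *([27, Theorems 11.2 and 23.8]) The following hold in a Euclidean space.*

*(a) If a nonempty affine set misses the relative interior of a nonempty convex set $F$, then it lies in a hyperplane that has $\operatorname{ri}F$ strictly on one side.*

*(b) Suppose finitely many convex sets have a common point lying in the relative interior of each nonpolyhedral one. Then the normal cone to their intersection, at any of its points, is the sum of their normal cones.*

**Fact 5.** *(a) Sets defined from tame sets by first-order formulas are tame. Every tame set is a finite union of locally closed cells, and is therefore $\sigma$-compact [15, Chapters 1 and 3].*

*(b) Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, with $f^{-1}(0)\subset g^{-1}(0)$. Then $|g|\le C|f|^\gamma$ for some $C,\gamma>0$ [28, Corollary 2.6.7].*

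### B. Proofs of Fact 1 and Theorem 1

**Nonexpansivity.** Put $G:=I-\mathcal A^*\mathcal A$, so that $0\preceq G\preceq I$. Let $(w,\nu)$ be the difference of two inputs of $\mathcal T$, and let $(w^+,\nu^+)$ be the difference of their outputs. Firm nonexpansivity gives $\|w^+\|^2\le\langle w^+,Gw+\mathcal A^*\nu\rangle$. Hence

$$\|w^+\|^2+\|\nu-\mathcal Aw^+\|^2\le\|\nu\|^2+2\langle w^+,Gw\rangle-\langle w^+,Gw^+\rangle\le\|\nu\|^2+\langle w,Gw\rangle\le\|\nu\|^2+\|w\|^2.$$

Our $\Pi$ is firmly nonexpansive because each of its components is.

**Fixed points.** If $\boldsymbol w$ solves (5)–(6), then $(\boldsymbol w,0)\in\operatorname{Fix}\mathcal T$. Conversely, a fixed point $(\boldsymbol w,\nu)$ satisfies $\mathcal A\boldsymbol w=0$ and $\boldsymbol w=\Pi(\boldsymbol w+\mathcal A^*\nu)$. The $\xi$-component of $\mathcal A^*\nu$ lies in the range of $Q^*$, so (M2) shows that $\boldsymbol w$ solves (5)–(6).

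**Part (a).** Let $\boldsymbol w$ solve (5)–(6), and put $\bar z_i:=z_i/\sigma_i\in Z_0$. We prove by induction on $l$ that

$$\bar z_{l-j}\in Z_j\quad(1\le j\le l),\qquad\langle b,y_l\rangle=\sum_{j=1}^l\sigma_{l-j}\mu_j.\tag{11}$$

Assume (11) for all indices below $l$. Then $\bar z_{l-j}\in Z_{j-1}$ for $1\le j\le l$. In particular, $Z_{l-1}\ne\varnothing$.

For $z\in Z_{l-1}$, the second line of (5) gives

$$\langle s_h,z\rangle=\sum_{j\le h}\sigma_{h-j}\langle c_j,z\rangle-\langle b,y_h\rangle.$$

This vanishes for $h<l$, so (M1) gives $\langle s_l,z\rangle\ge0$. Taking the infimum over $z$ and using the third line of (5), we find that $\mu_l$ is finite and

$$\sum_{j\le l}\sigma_{l-j}\mu_j\ \ge\ \langle b,y_l\rangle\ =\ \sum_{j\le l}\sigma_{l-j}\langle c_j,\bar z_{l-j}\rangle.$$

Each $\langle c_j,\bar z_{l-j}\rangle$ is at least $\mu_j$, and the weights are positive. Hence equality holds term by term, which proves (11).

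Taking $j=l=m$ gives $z_0\in Z_m$. Conversely, let $\bar z\in Z_m$. By (11), replacing every $z_i$ by $\sigma_i\bar z$ preserves (5)–(6). This proves (7).

**Part (b).** By (11), a solution of (5)–(6) gives (8) with $\tau_{lj}=\sigma_{l-j}$.

Conversely, assume (8). Let $\mathcal G$ be the convex cone of all $\alpha\in\mathbb R^m$ for which some $y$ satisfies

$$\sum_j\alpha_jc_j-M^*y\in K^*,\qquad\langle b,y\rangle=\sum_j\alpha_j\mu_j.$$

It contains $e^{(h)}:=(\tau_{h1},\dots,\tau_{h,h-1},1,0,\dots,0)$ for every $h$. Choose $\lambda\ge1$ with $\lambda\ge m\tau_{hj}$ for all $h,j$, and put $\sigma_i:=\lambda^i$.

Fix $l$, and expand $\alpha:=(\sigma_{l-1},\dots,\sigma_0,0,\dots,0)$ as $\sum_{h\le l}p_he^{(h)}$. Then $p_l=1$ and $p_j=\alpha_j-\sum_{h>j}p_h\tau_{hj}$. Downward induction gives $0\le p_j\le\alpha_j$, because the subtracted sum lies between $0$ and $\lambda\alpha_{j+1}=\alpha_j$. Thus $\alpha\in\mathcal G$, which supplies $y_l$ and $s_l\in K^*$. With $z_i=\sigma_i\bar z$ for some $\bar z\in Z_m$, we obtain a solution of (5)–(6).

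For polyhedral $K$ in finite dimensions and $Z_m\ne\varnothing$, (8) is linear programming duality. If $Z_m=\varnothing$, then $\operatorname{Fix}\mathcal T=\varnothing$ by (a). ∎

### C. Proof of Theorem 2

In this subsection, $m$ counts all stages, including dummy ones.

**Lemma 1.** *Let the spaces be finite dimensional and $Z_m\ne\varnothing$. Suppose that $d(K)$ dummy stages precede each original stage, or that the problem is in Lasso-type form. Then there are $y_l$ with $\langle b,y_l\rangle=\mu_l$ such that $s:=(c_l-M^*y_l)_l\in\Lambda_m(K)$.*

*Proof.* Put $H:=\{z\mid Mz=b\}$ and $F_0:=K$. We choose $y_l$ successively so that $s_l\in F_{l-1}^*$ and $\langle b,y_l\rangle=\mu_l$, and we put $F_l:=F_{l-1}\cap s_l^\perp$. These conditions imply $s\in\Lambda_m(K)$. Each $F_l$ is a face of $K$. Also $F_l\cap H=Z_l$, since $\langle s_l,\cdot\rangle=\langle c_l,\cdot\rangle-\mu_l$ on $H$. Write $F:=F_{l-1}$.

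*Dummy stages.* If $H$ meets $\operatorname{ri}F$, take $y_l=0$. Otherwise, Fact 4(a) gives $s_l$ and $\alpha$ with $\langle s_l,\cdot\rangle=\alpha$ on $H$ and $\langle s_l,\cdot\rangle>\alpha$ on $\operatorname{ri}F$. Since $F\cap H\ne\varnothing$, the number $\alpha$ is the minimum of a linear function over the cone $F$, so $\alpha=0$. Hence $s_l=-M^*y_l$ with $\langle b,y_l\rangle=0$, and $F_l\subsetneq F$. After $d(K)$ dummy stages, $H$ therefore meets the relative interior of the current face.

*Original stages.* Take $\bar z\in Z_l$. By Fact 4(b), $-c_l$ is the sum of a vector in the range of $M^*$ and a normal to $F$ at $\bar z$. So some $s_l=c_l-M^*y_l$ lies in $F^*\cap\bar z^\perp$. Then $\langle b,y_l\rangle=\mu_l$, as required.

*Lasso-type form.* We check that Fact 4(b) applies without dummy stages. The face $F$ is a product of faces of the factors of $K$.

Consider a three-dimensional block of a stage $j<l$. Let $e\in K$ have $r=1$ in this block and all other entries zero. Then $Me=0$, so $\langle s_j,e\rangle=\langle c_j,e\rangle>0$ and $e\notin F$. The corresponding factor of $F$ is thus a proper face. It has dimension at most two, so it is polyhedral.

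Next take a point of $Z_{l-1}$. In the blocks of the stages $j\ge l$, add $1$ to every $r$, and to every $t_i$ belonging to a norm. The new point is still in $Z_{l-1}=F\cap H$, and its components in all these blocks are interior points. Hence $F=P\times K'$ with $P$ polyhedral, and $H$ meets $P\times\operatorname{int}K'$. Apply Fact 4(b) to $H$ and the two cylinders over $P$ and $K'$. ∎

**Lemma 2.** *The semidefinite module satisfies (M1). For every $s\in\Lambda_m(K)$, the tuple $(s_1+\dots+s_l)_l$ lies in $Q(\operatorname{Fix}R)$.*

*Proof.* A tuple belongs to $\Lambda_m$ of a product exactly when its components belong to $\Lambda_m$ of the factors. For a Euclidean factor, $\Lambda_m=\{0\}$. So it suffices to treat $K=\mathbb S^n_+$.

Let $\xi\in\operatorname{Fix}R$, $s=Q\xi$ and $z\in K$. Put $u_l:=\langle U_l,z\rangle\ge0$. Then $\langle s_1,z\rangle=u_1$. Writing $z$ as a sum of rank-one matrices and applying the Cauchy–Schwarz inequality gives

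$$|\langle s_l,z\rangle-u_l|\le2\sqrt{u_{l-1}\langle V_{l-1},z\rangle}\qquad(l\ge2).\tag{$*$}$$

If $\langle s_h,z\rangle=0$ for all $h<l$, then successively $u_h=0$ for all $h<l$. Hence $\langle s_l,z\rangle=u_l\ge0$. This is (M1).

Now let $s\in\Lambda_m(K)$. Starting from $P_0:=I$, define

$$U_l:=\sum_{h\le l}P_{h-1}s_hP_{h-1},$$

and let $P_l$ be the orthogonal projector onto $\ker U_l$. We claim that each summand is positive semidefinite. Suppose this holds for the first $l-1$ summands. Then the kernels decrease, and every $v\in\operatorname{ran}P_{l-1}$ satisfies $v^\top s_hv=0$ for $h<l$. Hence $v^\top s_lv\ge0$, which proves the claim.

Put $D_l:=s_1+\dots+s_l-U_l$. Then $D_1=0$ and $P_{l-1}D_lP_{l-1}=0$. For $l\ge2$, set

$$W_{l-1}:=\tfrac12(I-P_{l-1})D_l(I+P_{l-1}),$$

and set $W_m:=0$. Then $W_{l-1}+W_{l-1}^\top=D_l$ and $\operatorname{ran}W_l\subset\operatorname{ran}U_l$. With $V_l:=W_l^\top U_l^\dagger W_l$, all the block matrices are positive semidefinite, and $(Q\xi)_l=s_1+\dots+s_l$. ∎

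**Lemma 3.** *The series module is a module. In cases (b) and (c) of Theorem 2, $Q(\operatorname{Fix}R)=\Lambda_m(K)$.*

*Proof. Step 1: the projections.* Fix $t$, and write

$$\Omega:=\sum_l\omega_l^2,\qquad q:=P_K\Big(-\sum_l\omega_ls_l\Big).$$

If $\|q\|\le\beta$, then $(s,\beta)\in E_t$. Otherwise $P_{E_t}(s,\beta)=(s',\beta')$, where

$$\beta'=\max\Big\{0,\frac{\|q\|+\Omega\beta}{1+\Omega}\Big\},\qquad s_l'=s_l+\frac{\omega_l}{\Omega}\Big(1-\frac{\beta'}{\|q\|}\Big)q,\tag{12}$$

with $s'=s$ if $q=0$. Indeed, the function defining $E_t$ is $\sqrt\Omega$-Lipschitz in $s$. Lowering its value to $\beta'\in[0,\|q\|]$ therefore costs a squared distance of at least $(\|q\|-\beta')^2/\Omega$, and $s'$ attains this bound. Adding $(\beta'-\beta)^2$ and minimizing gives (12). Note that $\beta'>\beta$.

*Step 2: the module properties.* The series converges because $0\in E_t$ for all $t$. Its sum is firmly nonexpansive, being a convex combination of projections.

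Suppose $(s,\beta)=R(s+\eta,\beta)$. By Step 1, comparing the last coordinates gives $(s+\eta,\beta)\in\bigcap_tE_t$, and hence $\eta=0$. This proves (M2) and $\operatorname{Fix}R=\bigcap_tE_t$.

For $(s,\beta)\in\operatorname{Fix}R$ and $z\in K$, (1) gives $\sum_l\omega_l(t)\langle s_l,z\rangle\ge-\beta\|z\|$ for all $t$. If the first nonzero $\langle s_l,z\rangle$ were negative, the sum would tend to $-\infty$. This proves (M1).

*Step 3: the weights.* For a nonempty compact set $Y\subset\Lambda_m(K)$, let $\rho_Y(\delta)$ be the maximum of $-\langle s_l,z\rangle$ over all $s\in Y$, all $l$, and all $z\in K$ with

$$\|z\|\le1,\qquad|\langle s_i,z\rangle|\le\delta\quad(i<l).$$

By compactness, $\rho_Y(\delta)\to0$ as $\delta\downarrow0$.

Write $\delta_l:=\omega_l/\omega_{l-1}$. In both cases the weights will satisfy $\omega_m\ge1$ and $\delta_2\le\dots\le\delta_m\le1$. We also arrange that every $s\in\Lambda_m(K)$ satisfies

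$$\omega_l(t)\,\rho_{\{s\}}\big(\sqrt{\delta_l(t)}\big)\le1\qquad(2\le l\le m)\quad\text{for all large }t.\tag{13}$$

In case (b), Fact 5(b) gives $\rho_{\{s\}}(\delta)\le C\delta^\gamma$ for $\delta\le1$. With $p=m+1-l$, we have $\delta_l=\exp(-t^p(t-1))$. The left side of (13) is then at most $C\exp(t^p(1-\gamma(t-1)/2))$, which tends to $0$.

In case (c), write $\Lambda_m(K)$ as an increasing union of nonempty compact sets $Y_t$. Put $\omega_m(t):=t$ and $\delta_{m+1}:=1/t$. For $l=m,\dots,2$, choose $\delta_l\in(0,\delta_{l+1}]$ with $\omega_l\rho_{Y_t}(\sqrt{\delta_l})\le1$, and put $\omega_{l-1}:=\omega_l/\delta_l$. Then (13) holds as soon as $s\in Y_t$. Tame cones fall under this case by Fact 5(a).

*Step 4: every $s\in\Lambda_m(K)$ is reached.* Put $C:=m(1+\max_l\|s_l\|)$. Take $t$ so large that (13) holds and $C\sqrt{\delta_l}\le1$ for $2\le l\le m$. Let $z\in K$ with $\|z\|\le1$, and put $a_l:=\langle s_l,z\rangle$. We claim that $\sum_l\omega_la_l\ge-m$.

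We may assume that this sum is nonpositive. We show by induction that $\omega_la_l\ge-1$ for every $l$. This holds for $l=1$, since $a_1\ge0$. If it holds for all indices below $l$, then for $i<l$,

$$-1\le\omega_ia_i\le-\sum_{h\ne i}\omega_ha_h\le(i-1)+(m-i)\,\omega_{i+1}\max_h\|s_h\|\le C\omega_{i+1}.$$

Thus $|a_i|\le C\delta_{i+1}\le C\delta_l\le\sqrt{\delta_l}$. By (13), $\omega_la_l\ge-1$, which proves the claim.

By (1), $d_{K^*}(\sum_l\omega_l(t)s_l)\le m$ for all large $t$. So $(s,\beta)\in\bigcap_tE_t$ for some finite $\beta$. ∎

**Proof of Theorem 2.** By Theorem 1(a), it suffices to solve (5)–(6) when there is a point $\bar z\in Z_m$. Take $y$ and $s$ from Lemma 1, and put

$$\sigma_i:=1,\qquad z_i:=\bar z,\qquad\tilde y_l:=\sum_{j\le l}y_j,\qquad\tilde s_l:=\sum_{j\le l}s_j.$$

These satisfy (5). Passing to partial sums preserves the first nonzero entry of a vector, so $\tilde s\in\Lambda_m(K)$. Lemma 2 or Lemma 3 then gives $\xi\in\operatorname{Fix}R$ with $Q\xi=\tilde s$. ∎

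### D. Proof of Theorem 3

**Part (a).** Convergence follows from Fact 2 and (7).

In the polyhedral case, $\mathcal T$ is piecewise affine. With $d_k:=d_{\operatorname{Fix}\mathcal T}(\boldsymbol v_k)$, nonexpansivity gives

$$d_{k+1}^2\le d_k^2-\tfrac14\|\boldsymbol v_k-\mathcal T\boldsymbol v_k\|^2.$$

So the residual tends to zero, and Fact 3 shows that $d_k$ eventually decreases geometrically. The distance from $\boldsymbol v_k$ to each fixed point is nonincreasing, so $\|\boldsymbol v_k-\lim_i\boldsymbol v_i\|\le2d_k$.

For the truncated series, let $\boldsymbol w^\star$ solve (5)–(6). Every truncated operator is nonexpansive and fixes $(\boldsymbol w^\star,0)$, so the iterates are bounded. Since $\|\xi-P_{E_t}\xi\|\le\|\xi\|$, the truncation error at step $k$ is $O(k^{-2})$. Fact 2 applies.

**Part (b).** Strong convergence follows from Fact 2 and (7). Let $\boldsymbol w$ be the first component of $\mathcal T\boldsymbol v_k$, and put $\varepsilon:=1/(k+1)$. By (4) and Fact 2, $\boldsymbol w$ is bounded and $\|\mathcal A\boldsymbol w\|=O(\varepsilon)$. This gives $\|M\hat z_k-b\|=O(\varepsilon)$.

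For the basic and semidefinite modules, $\Pi$ is a projection, so $\boldsymbol w$ satisfies (6). Put $\varepsilon_l:=\varepsilon$ for the basic module and $\varepsilon_l:=\varepsilon^{2^{1-l}}$ for the semidefinite module. For bounded $\xi\in\operatorname{Fix}R$, bounded $z\in K$, $s=Q\xi$ and $i\ge0$, we have

$$\langle s_h,z\rangle=O(\varepsilon_{i+h})\ \ (h<j)\quad\Longrightarrow\quad\langle s_j,z\rangle\ge-O(\varepsilon_{i+j}).\tag{14}$$

For the basic module this is clear, since $s_j\in K^*$. For the semidefinite module, summing $(*)$ over the factors gives $\langle s_h,z\rangle=u_h+O(\sqrt{u_{h-1}})$, with $u_h\ge0$ and $u_0=0$. Successively, $u_h=O(\varepsilon_{i+h})$ for $h<j$, and (14) follows.

Fix an exact solution $\boldsymbol w^\star$ of (5)–(6), and put $\Delta_{i,j}:=\langle c_j,z_i\rangle-\sigma_i\mu_j$. Equations (5) and (11) yield

$$\langle s_j^\star,z_i\rangle=\sum_{h\le j}\sigma^\star_{j-h}\Delta_{i,h}+O(\varepsilon),\qquad\langle s_l,z_0^\star\rangle=-\sum_{j\le l}\Delta_{l-j,j}+O(\varepsilon).\tag{15}$$

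We show by induction on $l=i+j\le m$ that $\Delta_{i,j}=O(\varepsilon_l)$. Assume this for smaller sums. The first identity in (15), with (14), gives $\Delta_{l-j,j}\ge-O(\varepsilon_l)$ for each $j\le l$. The second, with (14), gives $\sum_{j\le l}\Delta_{l-j,j}\le O(\varepsilon_l)$. These two bounds complete the induction. The case $i=0$ is the stated rate. ∎

### E. Proofs of Theorem 4, Example 1 and Theorem 5

**Theorem 4.** Theorem 2(c) gives (i)⇒(ii). The proposed operator depends continuously on $c$, which gives (ii)⇒(iii).

For a family as in (iii), we first show that each set

$$\Gamma_r:=\{(c,Lv)\mid T_cv=v,\ \|v\|\le r\}$$

is closed. Let $c^k\to c$, $T_{c^k}v_k=v_k$ and $\|v_k\|\le r$. After passing to a subsequence, $v_k$ converges weakly to some $v$ with $\|v\|\le r$, and $Lv_k\to Lv$. Nonexpansivity and continuity in $c$ give

$$\|v_k-T_cv\|\le\|v_k-v\|+o(1).$$

Weak convergence gives

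$$\|v_k-T_cv\|^2=\|v_k-v\|^2+\|v-T_cv\|^2+o(1).$$

Hence $T_cv=v$, and $\Gamma_r$ is closed. The solution graph $\Gamma=\bigcup_{r\in\mathbb N}\Gamma_r$ is therefore $\sigma$-compact.

Now assume (iii), and put $N:=K\cap(-K)$. If $K=N$, then $\Lambda_m(K)=(N^\perp)^m$ is closed. Otherwise, the pointed cone $K\cap N^\perp$ has a compact base of the form $Z_0$. Take the graph $\Gamma$ for this base. Then $c\in\Lambda_m(K)$ exactly when all $c_l\in N^\perp$ and some $(c,z)\in\Gamma$ has $(\langle c_l,z\rangle)_l$ lexicographically nonnegative. The lexicographically nonnegative vectors form a countable union of closed sets. So $\Lambda_m(K)$ is a projection of a $\sigma$-compact set, which proves (i). ∎

**Example 1.** The same argument would make the set $\{\min\kappa^{-1}(\theta)\mid\theta\in[0,1]\}$ $\sigma$-compact. This set is the Cantor set with the right endpoints of its gaps removed. Those endpoints form a countable dense subset of the Cantor set. The Cantor set would thus be a countable union of relatively nowhere dense closed sets, contrary to Baire's theorem. ∎

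**Theorem 5(a).** Let $v$ be a fixed point. Let $p_i=P_K(u_i)$ be the finitely many projections used to evaluate $Tv$ and $Lv$. The polyhedral cone

$$\widehat K:=\{z\mid\langle u_i-p_i,z\rangle\le0\ \text{for all }i\}$$

contains $K$. Since $\langle u_i-p_i,p_i\rangle=0$, it also satisfies $P_{\widehat K}(u_i)=p_i$. The procedure therefore runs identically for $\widehat K$.

By reliability, $Lv$ solves both hierarchies, so they have the same optimal values. Linear programming duality gives (8) for $\widehat K$. Since $\widehat K^*\subset K^*$, (8) holds for $K$ as well. Apply Theorem 1(b). ∎

**Theorem 5(b).** Let $P$ and $P'$ be the orthogonal projectors onto the spans of the vectors multiplied by $M$ and by $M^*$, respectively, at the fixed point. The operator

$$\widehat M:=P'M+(I-P')MP$$

gives the same products, and its rank is at most their number. By reliability, the hierarchy with $\widehat M$ has a solution. Its feasible set is the subspace $\ker\widehat M$, so each $c_j$ in turn must vanish on this subspace. Hence $\operatorname{rank}\widehat M\ge m$. ∎
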